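# Multiplier Windup in Fast Proximal Linearized ADMM: Exact Rates without Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Proximal Linearized ADMM with Parallel Splitting (Fast PL-ADMM-PS) has the rate $O(L/K^2+1/K)$, where $L$ is the smoothness constant and the second term hides the diameters of two sets that contain the iterates. We ask how large these diameters can be. We prove that the iterates are always bounded, but that they overshoot by a factor of order $L^{1/3}$, whose sharp constant comes from an Airy equation. As a result, the exact worst-case rate is $\Theta(L/K^2+(1+L^{2/3})/K)$. We then consider general parameter schedules, including those of the accelerated Condat–Vũ method. If the dependence on the initial multiplier is kept, the best schedule lowers the exponent $2/3$ to exactly $1/3$. Anchoring finitely many iterations lowers it to $0$.

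## 1 Introduction

We study the convex program with $n\ge1$ blocks

$$\min_x\ f(x)=\sum_{i=1}^n\big(g_i(x_i)+h_i(x_i)\big),\qquad\text{s.t.}\quad Ax=\sum_{i=1}^nA_ix_i=b,\tag{1}$$

in finite dimension. Each $g_i$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$. Each $h_i$ is proper, closed and convex, and $f_i=g_i+h_i$. We fix positive numbers $\eta_i\ge n\|A_i\|^2$.

An *instance* consists of a problem (1), a starting point $(z^0,\lambda^0)$, and a saddle point $(x^*,\lambda^*)$, so that $Ax^*=b$ and $-A_i^T\lambda^*\in\partial f_i(x_i^*)$. We write $d_i=\|z_i^0-x_i^*\|$, $D_x=\|z^0-x^*\|$ and $D_\lambda=\|\lambda^0-\lambda^*\|$. Accuracy is measured by $\|Ax-b\|$ and by

$$F(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle\ge0 .$$

For a penalty $\beta>0$, put $\kappa_i=L_i/(\beta\eta_i)$. An instance is *homogeneous* if $L_i=L$ and $\eta_i=\eta$ for all $i$, and we then write $\kappa=L/(\beta\eta)$.

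PL-ADMM-PS (Lin, Liu, and Li 2015) solves (1) by parallel proximal steps, with an error bound that contains $LD_x^2/K$. Lu, Li, Lin, and Yan (2016) added Nesterov's momentum. For the resulting Fast PL-ADMM-PS they proved

$$F(x^{K+1})=O\Big(\frac{LD_x^2}{K^2}+\frac{\beta\eta D_X^2+D_\Lambda^2/\beta}{K}\Big),\tag{2}$$

where $D_X$ and $D_\Lambda$ are the diameters of sets that contain the primal and dual iterates. They concluded that $L$ may grow like $K$ at no cost. However, the multiplier of an equality constraint is not confined to any given set. The run itself determines $D_\Lambda$, which may therefore depend on $L$. So it is natural to ask how large the diameters in (2) are, and how much acceleration remains once they are counted.

Other work avoids the diameters by changing the parameters. Chen, Lan, and Ouyang (2014) and Ouyang et al. (2015) handle unbounded domains by fixing the number of iterations in advance. The accelerated Condat–Vũ method of Driggs et al. (2024) needs no horizon. It uses a varying dual step and has the rate $O((L/K^2+\|A\|/K)(D_x^2+D_\lambda^2))$. This matches the lower bound $\Omega(LD_x^2/K^2+\|A\|D_xD_\lambda/K)$ of Ouyang and Xu (2021) when $D_x$ and $D_\lambda$ are comparable, but it contains the extra term $LD_\lambda^2/K^2$. Full $O(1/K^2)$ rates are known if the augmented term is not linearized (Lu et al. 2016; Xu 2017), or if the objective is smooth and the smallest nonzero singular value of $A$ is used (Condat, Sadiev, and Richtárik 2026). To our knowledge, it was not known whether the diameters, the horizon and the extra term reflect a real obstruction.

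We show that they do. Let $\kappa\ge1$. We say that a method has *windup factor* $\omega$, with constant $C\ge1$, if

$$F(x^{K+1})\le C\Big(\frac{LD_x^2}{(K+1)^2}+\frac{\omega\,\beta\eta D_x^2+D_\lambda^2/\beta}{K+1}\Big)\tag{3}$$

for every $K\ge0$ and every homogeneous instance. The value $\omega=1$ gives (2) with initial distances in place of diameters.

| PL-ADMM-PS (known) | Fast PL-ADMM-PS | Best admissible schedule | Anchored method |
|:-:|:-:|:-:|:-:|
| $O(\kappa)$ | $\Theta(\kappa^{2/3})$ | $\Theta(\kappa^{1/3})$ | $O(1)$ |

*Table 1: Windup factors, with $C$ an absolute constant.*

Our contributions are the following.

- We determine the worst-case rate of the unmodified Fast PL-ADMM-PS with no boundedness assumption (Theorems 1 and 2). Its primal and dual overshoots are both $(c_*+o(1))\kappa^{1/3}$, where $c_*\approx1.40$ (Theorem 3).
- We prove that a broad class of schedules for the momentum, the penalty and the step size cannot beat $\omega\asymp\kappa^{1/3}$. We also give a schedule that attains this value (Theorem 4).
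- We show that finitely many anchored iterations give $\omega=1$ at the same cost per iteration (Theorem 5).

All proofs are in the Supplementary Material.

## 2 The Exact Rate of Fast PL-ADMM-PS

We state the iteration with general parameters $\theta_k\in(0,1]$, $\beta_k>0$ and $m_{i,k}>0$, where $\theta_0=1$.

**Algorithm 1.** Set $x^0=z^0$. For $k=0,1,2,\dots$, and for all $i$ in parallel, compute

$$\begin{aligned}
y^{k+1}&=(1-\theta_k)x^k+\theta_kz^k,\qquad \hat\lambda^{k+1}=\lambda^k+\beta_k(Az^k-b),\\
z_i^{k+1}&=\arg\min_u\ \langle\nabla g_i(y_i^{k+1})+A_i^T\hat\lambda^{k+1},u\rangle+h_i(u)+\tfrac{m_{i,k}}2\|u-z_i^k\|^2,\\
x^{k+1}&=(1-\theta_k)x^k+\theta_kz^{k+1},\qquad \lambda^{k+1}=\lambda^k+\beta_k(Az^{k+1}-b).
\end{aligned}$$

Let $t_{-1}=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Fast PL-ADMM-PS is Algorithm 1 with $\beta_k=\beta$ and

$$\theta_k=1/t_k,\qquad m_{i,k}=L_i\theta_k+\beta_k\eta_i.\tag{4}$$

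Define $F_i(x_i)=f_i(x_i)-f_i(x_i^*)+\langle\lambda^*,A_i(x_i-x_i^*)\rangle\ge0$ and

$$S_{i,k}=2t_{k-1}^2F_i(x_i^k)+L_i\|z_i^k-x_i^*\|^2,\qquad S_{i,0}=L_id_i^2,$$

$$V_\beta(z,\lambda)=\beta\sum_i\eta_i\|z_i-x_i^*\|^2+\frac1\beta\|\lambda-\lambda^*\|^2 .$$

The next proposition rearranges the one-step estimates of Lu et al. (2016), which build on Tseng (2008). In Algorithm 1, the base point $(\tilde z^k,\tilde\lambda^k)$ is just $(z^k,\lambda^k)$. Section 4 uses another base point.

**Proposition 1.** *Assume (4), and let*

$$q_{i,k}=2\big\langle A_i^T(\hat\lambda^{k+1}-\lambda^*)+\beta_k\eta_i(z_i^{k+1}-\tilde z_i^k),\ z_i^{k+1}-x_i^*\big\rangle .$$

*Then*

$$t_kq_{i,k}\le S_{i,k}-S_{i,k+1},\tag{5}$$

$$V_{\beta_k}(z^{k+1},\lambda^{k+1})-V_{\beta_k}(\tilde z^k,\tilde\lambda^k)\le\sum_iq_{i,k}.\tag{6}$$

**Theorem 1.** *Let*

$$\bar R^2=\frac{2D_\lambda^2}{\beta}+\sum_i\beta\eta_i\big(2+62\kappa_i^{2/3}\big)d_i^2 .$$

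*On every instance, Fast PL-ADMM-PS satisfies $V_\beta(z^k,\lambda^k)\le\bar R^2$ for all $k$. For all $K\ge0$,*

$$F(x^{K+1})\le\frac{2\sum_iL_id_i^2}{(K+2)^2}+\frac{\bar R^2}{K+2},\qquad\|Ax^{K+1}-b\|\le\frac{4\bar R}{\sqrt\beta\,(K+2)} .$$

Theorem 3 of Lu et al. (2016) bounds the multipliers under three assumptions: $\{z^k\}$ is bounded, $A$ is onto, and the subgradients are bounded on bounded sets. Theorem 1 needs none of them. Their convergence function also includes a multiple of $\beta\|Ax-b\|^2$, which is of lower order by our feasibility bound. We next show that the exponent $2/3$ is exact.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for Fast PL-ADMM-PS, for all $n,L,\eta,\beta$ and all $K\ge0$.*

*(a) Some homogeneous instance with $D_x=1$ and $D_\lambda=0$ has*

$$F(x^{K+1})\ge c\Big(\frac L{(K+1)^2}+\frac{\beta\eta(1+\kappa^{2/3})}{K+1}\Big).$$

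*If $\kappa\ge1$ and $K+1\ge\kappa^{1/3}/c$, it also has $\|Ax^{K+1}-b\|\ge c\sqrt\eta\,\kappa^{1/3}/(K+1)$.*

*(b) Some homogeneous instance with $D_x=0$ and $D_\lambda=1$ has*

$$F(x^{K+1})\ge c\min\Big\{\frac1{\beta(K+1)},\ \frac{\eta(K+1)^2}L\Big\}.$$

*These instances satisfy $\eta>n\|A_i\|^2$ and $\lambda^*=0$, so $F$ is the objective error.*

Tuning the penalty does not remove the loss.

**Corollary 1.** *Let $\eta=1$, $L\ge1$ and $K\ge1$. Take the worst value of $F(x^{K+1})$ over homogeneous instances with $D_x,D_\lambda\le1$. Its infimum over $\beta>0$ is $\Theta(L/K^2+\sqrt L/K)$.*

For $L=K$, the best constant penalty therefore gives $\Theta(K^{-1/2})$, where (2) suggests $O(1/K)$. This does not contradict (2), because the diameters grow with $L$. We can find their growth exactly. Let $U$ solve

$$U''(\tau)=-\tfrac12\tau U(\tau),\qquad U(0)=0,\quad U'(0)=1,\tag{7}$$

and let $c_*\approx1.40$ be its value at its first positive critical point.

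**Theorem 3.** *Fix $n,\beta,\eta$, and let $\kappa\to\infty$. Over homogeneous instances with $D_\lambda=0<D_x$, the suprema of*

$$\sup_k\frac{\|\lambda^k-\lambda^*\|}{\beta\sqrt\eta\,D_x}\qquad\text{and}\qquad\sup_k\frac{\|z^k-x^*\|}{D_x}$$

*for Fast PL-ADMM-PS are both $(c_*+o(1))\kappa^{1/3}$.*

## 3 The Best Parameter Schedule

We now let all parameters vary. Consider homogeneous instances, with $m_{i,k}=m_k$, and put $\Gamma_{J,K}=\prod_{k=J}^K(1-\theta_k)$. A schedule $(\theta_k,\beta_k,m_k)_{k\ge0}$ may depend on $n,L,\eta$ and on the reference value $\beta$ in (3). It may not otherwise depend on the instance. We call it *admissible* if:

- **(C1)** $\theta_k\ge1/(k+1)$, and $\Gamma_{J,K}=o(1/K)$ for each fixed $J$;
- **(C2)** $m_k\ge L\theta_k+\beta_k\eta$;
- **(C3)** $\beta_k$ has a limit in $[0,\infty]$.

Condition (C1) holds for $\theta_k=1/t_k$, for $\theta_k=2/(k+2)$ and for $\theta_k=1$. Condition (C2) is the usual step size restriction. Condition (C3) holds for every eventually monotone penalty.

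For equality constraints, the accelerated Condat–Vũ method is Algorithm 1 with $n=1$. Its dual variable is $\hat\lambda^k$, since

$$\hat\lambda^{k+1}=\hat\lambda^k+\beta_k(Az^k-b)+\beta_{k-1}A(z^k-z^{k-1}).$$

Its step size restriction is (C2) with $\eta=\|A\|^2$.

**Theorem 4.** *Let $\kappa\ge1$.*

*(a) If an admissible schedule satisfies (3), then $\omega\ge c\,C^{-3}\kappa^{1/3}$, where $c>0$ is absolute.*

*(b) The admissible schedule given by (4) and*

$$\beta_k=\beta\min\big\{\max\{1,\ t_k\kappa^{-1/3}\},\ \kappa^{1/3}\big\}$$

*satisfies (3) with $\omega=\kappa^{1/3}$ and an absolute constant $C$. It also satisfies the feasibility bound of Theorem 1, up to an absolute factor.*

Thus no admissible retuning can simply delete the term $LD_\lambda^2/K^2$ from the bound of Driggs et al. (2024). Since (3) with $\omega=1$ is attainable at one prescribed $K$ (Ouyang et al. 2015), part (a) is a price for not knowing the horizon. Lower bounds in this spirit are known for step sizes of gradient descent (Kornowski and Shamir 2024; Tsai et al. 2026). There they arise from long steps, whereas here they arise from the multiplier.

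## 4 Anchored Fast PL-ADMM-PS

To avoid the obstruction, we move the base point slightly towards the starting point during the early iterations. Let $\kappa_{\max}=\max_i\kappa_i$.

**Algorithm 2.** Use $\theta_k=1/t_k$, and update $y^{k+1}$ and $x^{k+1}$ as in Algorithm 1. Set $a_k=t_{k-1}/t_k$ if $t_{k-1}<\kappa_{\max}$, and $a_k=1$ otherwise. Compute

$$\begin{aligned}
(\tilde z^k,\tilde\lambda^k)&=a_k(z^k,\lambda^k)+(1-a_k)(z^0,\lambda^0),\qquad\hat\lambda^{k+1}=\tilde\lambda^k+\beta(A\tilde z^k-b),\\
z_i^{k+1}&=\arg\min_u\ \langle\nabla g_i(y_i^{k+1})+A_i^T\hat\lambda^{k+1},u\rangle+h_i(u)+\tfrac{L_i\theta_k}2\|u-z_i^k\|^2+\tfrac{\beta\eta_i}2\|u-\tilde z_i^k\|^2,\\
\lambda^{k+1}&=\tilde\lambda^k+\beta(Az^{k+1}-b).
\end{aligned}$$

Each block still takes one proximal step. For $k\ge2\kappa_{\max}$, the iteration coincides with Fast PL-ADMM-PS.

**Theorem 5.** *Let $S_0=\sum_iL_id_i^2$ and $R_0^2=\beta\sum_i\eta_id_i^2+D_\lambda^2/\beta$. On every instance and for all $K\ge0$, Algorithm 2 satisfies*

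$$F(x^{K+1})\le\frac{2S_0}{(K+2)^2}+\frac{2R_0^2}{K+2},\qquad\sqrt\beta\,\|Ax^{K+1}-b\|\le\frac{3\sqrt{S_0}}{(K+2)^{3/2}}+\frac{6R_0}{K+2}.$$

Anchoring goes back to Halpern (1967). We use it as Fang et al. (2020) do. They stabilize online mirror descent, which can fail on unbounded domains when its step size varies (Orabona and Pál 2018). The order of the bounds in Theorem 5 can also be reached by rerunning a fixed-horizon method with doubled horizons. The theorem shows that a single run suffices, although by Theorem 4 an admissible schedule does not.

## 5 A Worst-Case Example

Our results concern the worst case, so we give an explicit example in place of experiments. It is the scalar linear program

$$\min_{x\ge-\epsilon}\ \sigma\max\{-x,0\},\qquad\text{s.t.}\quad x=0,\tag{8}$$

where the bound $x\ge-\epsilon$ is part of $h$. We use the saddle point $(0,0)$ and start from $z^0=1$ with the exact multiplier $\lambda^0=0$.

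The primal step is about $k/L$, while the dual step is constant. So $z^k$ needs about $\kappa^{1/3}$ iterations to reach zero, and in that time the multiplier grows to order $\kappa^{1/3}$. Then $z^k$ is pushed to $-\epsilon$, and the multiplier falls by only $\beta\epsilon$ per iteration. Taking $\sigma\asymp\kappa^{1/3}$ and $\epsilon\asymp\kappa^{1/3}/K$ keeps $z^k$ there until iteration $K$. The objective error is then $\sigma\epsilon\asymp\kappa^{2/3}/K$. In control theory this effect is called integrator windup (Åström and Rundqwist 1989).

The example has $g=0$. Appending a decoupled quadratic coordinate, started at its minimizer, makes $L$ the exact Lipschitz constant and leaves the run unchanged. The run is also unchanged if we impose $x\le1$, so a compact primal domain does not help.

## 6 Conclusions

The diameters in the rate of Fast PL-ADMM-PS are always finite, but they can grow like $\kappa^{1/3}$. The resulting windup factor is of order $\kappa^{2/3}$ for a constant penalty, $\kappa^{1/3}$ for the best admissible schedule, and $1$ with anchoring. As usual, the hard instances depend on $K$. Theorem 4(a) does not cover penalties that oscillate forever or that adapt to the iterates.

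---

# Supplementary Material

Section A collects the tools. Section B proves the results of Section 2, and Section C proves those of Sections 3 and 4.

The algorithms commute with translating $x$ by $x^*$. They also commute with translating $\lambda$ by $\lambda^*$ while adding $\langle A_i^T\lambda^*,\cdot\rangle$ to $g_i$. We may therefore assume that

$$x^*=0,\qquad\lambda^*=0,\qquad b=0,\qquad f_i=F_i\ge0=f_i(0).$$

We write $\|u\|_\eta^2=\sum_i\eta_i\|u_i\|^2$, so that $\|Au\|\le\|u\|_\eta$. We also write $S_k=\sum_iS_{i,k}$ and $R_k^2=V_\beta(z^k,\lambda^k)$.

## A Some Lemmas

**Lemma 1.** *For $k\ge0$, we have $\sum_{j\le k}t_j=t_k^2$, $\ \frac12<t_k-t_{k-1}\le1$ and $\frac{k+2}2\le t_k\le k+1$. Also $t_k/k\to\frac12$. If $\theta_k=1/t_k$, then $\Gamma_{J,K}=t_{J-1}^2/t_K^2$ and $t_K^2x^{K+1}=\sum_{k\le K}t_kz^{k+1}$.*

*Proof.* These standard facts follow from $t_0=1$ and $t_k^2-t_{k-1}^2=t_k$. The latter gives $t_k-t_{k-1}=t_k/(t_k+t_{k-1})$ and $1-1/t_k=t_{k-1}^2/t_k^2$. ∎

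**Scaling of examples.** It suffices to construct examples with $n=1$, $\beta=1$ and one convenient value $\eta'$ of $\eta$.

To pass to general $\beta$ and $\eta$, put $a=\sqrt{\eta/\eta'}$ and $s=\beta a^2$. Multiply $A$ by $a$, multiply $f,L,m_k$ by $s$, multiply $\beta_k$ by $\beta$, and multiply $\lambda$ by $s/a$. This preserves $\kappa$ and the primal iterates. It multiplies each of $F$, $LD_x^2$, $\beta\eta D_x^2$ and $D_\lambda^2/\beta$ by $s$.

Replacing $f$ by $D^2f(\cdot/D)$ and scaling the starting point by $D$ scales all iterates by $D$. Finally, $n$ identical blocks with data $A/\sqrt n$, $f(\sqrt n\,\cdot)/n$ and $z^0/\sqrt n$ reproduce the one-block run, with the same $F$, residual and distances.

In the rest of this section, we run Algorithm 1 on scalar problems with $g=0$. We assume that $\theta_k\ge1/(k+1)$ and $m_k\ge L\theta_k+\beta_k$. Put

$$B_K=\sum_{k\le K}\beta_k,\qquad H_K=\sum_{k\le K}1/m_k .$$

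**Lemma 2.** *For each $K$, some instance with $A=0$, $D_x=1$ and $D_\lambda=0$ has $F(x^{K+1})\ge1/(4H_K)$.*

*Proof.* We use the standard example $h(x)=|x|/(2H_K)$ with $z^0=1$. For $k\le K$, we get $z^{k+1}=1-H_k/(2H_K)\ge\frac12$. Hence $x^{K+1}\ge\frac12$. ∎

The *free run* is the run with $A=1$, $h=0$, $z^0=1$ and $\lambda^0=0$. It satisfies $m_k(z^k-z^{k+1})=\lambda^k+\beta_kz^k$. Equivalently,

$$(m_k-\beta_k)(z^k-z^{k+1})=\lambda^{k+1},\qquad\lambda^{k+1}=\lambda^k+\beta_kz^{k+1}.\tag{9}$$

Let $N$ be the first index with $z^{N+1}\le0$, and put $\bar\lambda=\lambda^N$. Then $1=z^0>\dots>z^N>0$, and $\lambda^k\le\bar\lambda$ for $k\le N+1$.

**Lemma 3.** *If $H_K\to\infty$, then $1\le N<\infty$. Moreover, for every $J\ge0$,*

$$\bar\lambda\ge\tfrac12\min\{B_J,\ L/(J+1)^2\}.$$

*Proof.* We have $z^1=1-\beta_0/m_0>0$, so $N\ge1$ and $\lambda^1>0$. For $1\le k\le N$, we have $z^k-z^{k+1}\ge\lambda^1/m_k$. Hence $N$ is finite.

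Suppose that $\bar\lambda\le L/(2(J+1)^2)$. For $k\le\min\{J,N\}$, (9) gives

$$z^k-z^{k+1}\le(k+1)\bar\lambda/L\le1/(2(J+1)).$$

So $z^{k+1}\ge\frac12$ for these $k$. It follows that $N>J$ and $\bar\lambda\ge\lambda^{J+1}\ge B_J/2$. ∎

**Lemma 4.** *Consider problem (8).*

*(a) Let $z^0=0$ and $\lambda^0=1$. For each $K$, some choice of $\sigma,\epsilon>0$ gives*

$$F(x^{K+1})\ge\tfrac1{18}\min\{1/B_K,\ H_{\lfloor K/2\rfloor}\}.$$

*(b) Let $z^0=1$, $\lambda^0=0$ and $N<J\le K$. If $3\sigma\le\bar\lambda$, $\ \epsilon B_K\le\sigma$ and $\epsilon\le\sigma(H_J-H_N)$, then*

$$x^{K+1}\le-\epsilon+(1+\epsilon)\Gamma_{J,K}.$$

*Proof.* The point $z^{k+1}$ is the proximal image of $v=z^k-\hat\lambda^{k+1}/m_k$. It equals $v$ if $v\ge0$, and it equals $0$ if $-\sigma/m_k\le v\le0$. Otherwise it equals $\max\{-\epsilon,v+\sigma/m_k\}$. Hence $z^k\ge-\epsilon$ for all $k$, and

$$z^k\le0,\ \ \hat\lambda^{k+1}\ge2\sigma\quad\Longrightarrow\quad z^{k+1}\le\max\{-\epsilon,\ z^k-\sigma/m_k\}.\tag{10}$$

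(a) Take $J=\lfloor K/2\rfloor$, $\sigma=\frac13$ and $\epsilon=\frac13\min\{1/B_K,H_J\}$. For $k\le K$, we have $\hat\lambda^{k+1}\ge1-\epsilon B_K\ge2\sigma$. By (10), the points $z^0,\dots,z^{K+1}$ are nonpositive, and $z^{k+1}=-\epsilon$ for $J\le k\le K$. Since $\Gamma_{J,K}\le J/(K+1)\le\frac12$, we get $x^{K+1}\le-\epsilon/2$. So $F(x^{K+1})\ge\epsilon/6$.

(b) The run agrees with the free run up to index $N$, and $z^{N+1}\in[-\epsilon,0]$. For $N<k\le K$,

$$\hat\lambda^{k+1}=\bar\lambda+\sum_{j=N}^{k-1}\beta_jz^{j+1}+\beta_kz^k\ge\bar\lambda-\epsilon B_K\ge2\sigma .$$

By (10), $z^{k+1}=-\epsilon$ for $J\le k\le K$. Hence $x^{K+1}=\Gamma_{J,K}x^J-(1-\Gamma_{J,K})\epsilon$. The claim follows from $x^J\le1$. ∎

## B Convergence Analysis of Fast PL-ADMM-PS

### Proof of Proposition 1

The proof covers both algorithms. Fix a block, drop the indices $i$ and $k$, and mark new iterates by $+$. Put $v=A_i^T\hat\lambda+\beta\eta_i(z^+-\tilde z)$, so that $q=2\langle v,z^+\rangle$.

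We have $x^+-y=\theta(z^+-z)$. The descent lemma and the convexity of $g$ and $h$ give

$$f(x^+)\le(1-\theta)f(x)+\theta\big[g(0)+\langle\nabla g(y),z^+\rangle+h(z^+)\big]+\tfrac{L\theta^2}2\|z^+-z\|^2,$$

where the first term is absent for $k=0$. The optimality of $z^+$ gives

$$h(z^+)\le h(0)-\langle\nabla g(y)+v+L\theta(z^+-z),z^+\rangle .$$

Combining the two inequalities,

$$f(x^+)\le(1-\theta)f(x)-\tfrac\theta2q+\tfrac{L\theta^2}2\big(\|z\|^2-\|z^+\|^2\big).$$

Multiplying by $2t_k^2$ proves (5).

For (6), return to the full vectors. Expand the squares using $\hat\lambda=\tilde\lambda+\beta A\tilde z$ and $\lambda^+=\tilde\lambda+\beta Az^+$. This gives

$$\sum_iq_i-V_\beta(z^+,\lambda^+)+V_\beta(\tilde z,\tilde\lambda)=\beta\big(\|A\tilde z\|^2+\|z^+-\tilde z\|_\eta^2-\|A(z^+-\tilde z)\|^2\big)\ge0.\qquad∎$$

For Fast PL-ADMM-PS, (5) and (6) give $S_{k+1}+t_kR_{k+1}^2\le S_k+t_kR_k^2$. Summing over $k$,

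$$S_{K+1}+t_KR_{K+1}^2\le S_0+\sum_{k\le K}(t_k-t_{k-1})R_k^2.\tag{11}$$

### Proof of Theorem 1

Fix $K$, and put $M=\max_{k\le K+1}R_k$ and $\mu=M\sqrt{2/n}$. We first bound the contribution of one block $i$ to (6). Write

$$\zeta_k=\sqrt{\beta\eta_i}\,\|z_i^k\|,\qquad T=\kappa_i^{1/3},\qquad p=\lfloor T/5\rfloor .$$

For $k\le K$, we have $\|\hat\lambda^{k+1}\|\le\|\lambda^k\|+\beta\|z^k\|_\eta\le\sqrt{2\beta}\,M$. Since $\|A_i\|^2\le\eta_i/n$, it follows that

$$\zeta_{k+1}^2-\zeta_k^2-2\mu\zeta_{k+1}\le q_{i,k}\le2\mu\zeta_{k+1}+2\zeta_{k+1}(\zeta_{k+1}+\zeta_k).\tag{12}$$

*Early iterations.* Define $\rho_k\ge0$ by

$$\rho_k^2=\frac{S_{i,k}+t_{k-1}\zeta_k^2}{T^3+t_{k-1}} .$$

Since $S_{i,k}\ge T^3\zeta_k^2$, we have $\rho_k\ge\zeta_k$, with equality at $k=0$. By (5) and the left inequality in (12),

$$(T^3+t_k)\rho_{k+1}^2\le S_{i,k}+t_k\zeta_k^2+2\mu t_k\zeta_{k+1}\le(T^3+t_k)\rho_k^2+2\mu t_k\rho_{k+1}.$$

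Hence $\rho_{k+1}\le\rho_k+2\mu t_k/T^3$. By Lemma 1, for $k\le\min\{p,K+1\}$,

$$\rho_k\le\zeta_0+2\mu p^2/T^3\le Y/T,\qquad\text{where }Y=T\zeta_0+2\mu/25 .$$

By (12), each $q_{i,k}$ with $k<p$ and $k\le K$ is at most $2\mu Y/T+4Y^2/T^2$.

*Late iterations.* Let $p\le J\le K$. Since $S_{i,k}\ge0$ and $1/t_k$ decreases, (5) gives

$$\sum_{k=p}^Jq_{i,k}\le\frac{S_{i,p}}{t_p}\le\frac{(T^3+p)Y^2}{t_pT^2}\le\Big(10+\frac p{T^2}\Big)Y^2 .$$

The last step uses $t_p\ge\max\{1,T/10\}$.

*Combining the bounds.* We have $5p/T^2\le\frac15$, because $p\ge1$ forces $T\ge5$. So for every $J\le K$,

$$\sum_{k\le J}q_{i,k}\le\tfrac25\mu Y+10.2\,Y^2\le\frac{\mu^2}{125}+15.2\,Y^2\le\frac{\mu^2}4+31\,T^2\zeta_0^2 .$$

Here we used $Y^2\le2T^2\zeta_0^2+8\mu^2/625$. Now sum over $i$, apply (6), and maximize over $J$. This gives

$$M^2\le R_0^2+\tfrac12M^2+31\sum_i\beta\eta_i\kappa_i^{2/3}d_i^2,$$

which is $M\le\bar R$.

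*The rates.* By (11), $2t_K^2F(x^{K+1})\le S_0+t_K\bar R^2$. By Lemma 1,

$$\beta t_K^2Ax^{K+1}=\sum_{k\le K}t_k(\lambda^{k+1}-\lambda^k)=t_K\lambda^{K+1}-\sum_{k\le K}(t_k-t_{k-1})\lambda^k .\tag{13}$$

The right side has norm at most $2t_K\sqrt\beta\,\bar R$. Both rates now follow from $t_K\ge(K+2)/2$. ∎

### Proof of Theorem 2

Scale to $n=1$, $\beta=1$ and $\eta=2$, and put $T=\kappa^{1/3}$. Then $L=2T^3$ and $B_K=K+1$, and $m_k=2T^3/t_k+2$ is decreasing.

(a) Let $C_1=1.4\cdot10^5$. Lemma 2 gives an instance with

$$F(x^{K+1})\ge\frac{m_K}{4(K+1)}\ge\frac12\Big(\frac{T^3}{(K+1)^2}+\frac1{K+1}\Big).$$

This proves the claim if $T<1$ or $K+1<C_1T$. So assume that $T\ge1$ and $K+1\ge C_1T$.

Consider the free run, and put $j=\lfloor T\rfloor\ge T/2$. For $k<j$ with $k\le N$, we have $\lambda^{k+1}\le k+1\le T$. Then (9) gives $z^k-z^{k+1}\le T^2/L=1/(2T)$. Hence $z^k\ge\frac12$ for $k\le j$. It follows that $N\ge j$ and $\bar\lambda\ge\lambda^j\ge T/4$.

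For $k\ge j$, we have $m_k\le4T^2+2\le6T^2$. So $z^k-z^{k+1}\ge\lambda^k/m_k\ge1/(24T)$ for $j\le k<N$. This gives $N\le25T$.

Apply Lemma 4(b) with

$$\sigma=T/12,\qquad\epsilon=\sigma/(K+1),\qquad J=N+\lceil T\rceil\le27T .$$

Its hypotheses hold, because $H_J-H_N\ge1/(6T)\ge1/(K+1)$. By Lemma 1 and the choice of $C_1$,

$$(1+\epsilon)\Gamma_{J,K}\le2\big(54T/(K+1)\big)^2\le\epsilon/2 .$$

Therefore

$$x^{K+1}\le-\frac T{24(K+1)},\qquad F(x^{K+1})\ge\frac{T^2}{288(K+1)} .$$

In the present range, $T^2/(K+1)$ dominates both $T^3/(K+1)^2$ and $1/(K+1)$. This proves (a).

(b) Let $J=\lfloor K/2\rfloor$, so that $t_J\ge\max\{1,(K+1)/4\}$. Then

$$H_J\ge\frac{t_J^2}{2\kappa+2t_J}\ge\frac14\min\Big\{\frac{(K+1)^2}{16\kappa},\ 1\Big\}.$$

Apply Lemma 4(a) and undo the scaling. ∎

### Proof of Corollary 1

Theorem 1 with $\beta=L^{-1/2}$ gives the upper bound.

For the lower bound, Theorem 2(a) always gives the term $L/(K+1)^2$, which suffices if $K+1\le\sqrt L$. So let $K+1>\sqrt L$. If $\beta\ge L^{-1/2}$, then $\beta\kappa^{2/3}=\beta^{1/3}L^{2/3}\ge\sqrt L$, and Theorem 2(a) suffices again. If $\beta<L^{-1/2}$, both terms of the minimum in Theorem 2(b) exceed $\sqrt L/(K+1)$. ∎

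### Proof of Theorem 3

*Upper bound.* Scale so that $R_0=1$. Then $S_0=\kappa$, and both ratios in the theorem are at most $M_\infty=\sup_kR_k$. Put $M_k=\max_{j\le k}R_j$ and $\zeta_k=\sqrt{\beta\eta}\,\|z^k\|$.

For $v\in(1,M_\infty)$, let $k(v)$ be the index $k$ with $M_k<v\le M_{k+1}$. Define

$$\tau(v)=k(v)+1,\qquad I(v)=\frac1\kappa\int_1^vu\,\tau(u)\,du .$$

Let $k=k(v)$. Then $R_{k+1}=M_{k+1}$, and $R_j\le M_j$ for all $j$. So (11), summation by parts and $t_j\ge(j+1)/2$ give

$$\kappa\zeta_{k+1}^2\le S_{k+1}\le\kappa-\sum_{j\le k}t_j(M_{j+1}^2-M_j^2)\le\kappa\,(1-I(v)).$$

In particular, $\zeta_{k+1}\le1$. The multiplier update gives $M_{k+1}^2\le(M_k+\zeta_{k+1})^2+\zeta_{k+1}^2$. This forces $\zeta_{k+1}>0$, and hence $I(v)<1$. It also gives

$$M_{k+1}-M_k\le\zeta_{k+1}+\zeta_{k+1}^2/v\le(1+1/v)\sqrt{1-I(v)} .$$

Each index contributes at most $1$ to the first integral below, so

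$$\tau(v)\ge\int_1^v\frac{du}{M_{k(u)+1}-M_{k(u)}}\ge\int_1^v\frac{du}{(1+1/u)\sqrt{1-I(u)}} .$$

Substitute $s=\varphi(v)=v-1-\ln\frac{v+1}2$, so that $ds=dv/(1+1/v)$. Put $\tilde\tau(s)=\tau(v)$ and $G(s)=\kappa^{-1}\int_0^sr\tilde\tau(r)\,dr$. Since $s\le v$ and $ds\le dv$, we have $G(s)\le I(v)$. Thus, for $s<\varphi(M_\infty)$,

$$G(s)<1,\qquad\tilde\tau(s)\ge\int_0^s(1-G(r))^{-1/2}dr .\tag{14}$$

We compare this with $U_\kappa(\tau)=\kappa^{1/3}U(\tau\kappa^{-1/3})$, which solves $U_\kappa''=-\tau U_\kappa/(2\kappa)$. It increases up to the value $s_*=c_*\kappa^{1/3}$. Let $\tau_*$ be its inverse on $[0,s_*]$, and put $G_*(s)=\kappa^{-1}\int_0^sr\tau_*(r)\,dr$. Multiplying the differential equation by $2U_\kappa'$ and integrating gives $(U_\kappa')^2=1-G_*(U_\kappa)$. Hence

$$G_*(s_*)=1,\qquad\tau_*(s)=\int_0^s(1-G_*(r))^{-1/2}dr .\tag{15}$$

Suppose that $\varphi(M_\infty)>s_*$. On any interval $[0,s_1]$ with $s_1<s_*$, the function $G_*$ is bounded away from $1$. Subtracting (14) from (15) then gives

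$$(\tau_*-\tilde\tau)_+(s)\le C'\int_0^s(G_*-G)_+\,dr\le C''\int_0^s(\tau_*-\tilde\tau)_+\,dr$$

for some finite constants $C'$ and $C''$. Gronwall's inequality yields $\tilde\tau\ge\tau_*$ on $(0,s_*)$. So $G(s_*)\ge1$, which contradicts (14). Therefore $\varphi(M_\infty)\le s_*$, and

$$M_\infty\le c_*\kappa^{1/3}+O(\log\kappa).$$

*Dual lower bound.* Scale to $\beta=\eta=1$ and take the free run. Put $\delta=\kappa^{-1/3}$ and $u_k=\delta\lambda^k$. Then (9) reads

$$u_{k+1}=u_k+\delta z^{k+1},\qquad z^{k+1}=z^k-\delta(\delta t_k)u_{k+1}.$$

By Lemma 1, $\delta t_k-\delta(k+1)/2\to0$ uniformly while $k\delta$ stays bounded. So this is a consistent implicit Euler scheme for (7), and $(u_k,z^k)-(U,U')(k\delta)\to0$ uniformly on bounded time intervals. Since $U'>0$ before the first critical point, we get $\bar\lambda\ge(c_*-o(1))\kappa^{1/3}$.

*Primal lower bound.* Fix $\kappa$, and use one block $z=(\xi,\nu)\in\mathbb R^2$. Let $g=0$, and let $h$ be the indicator of $\{\xi\ge0\}$. Take $A=(\sqrt{1-\alpha^2},\alpha)$, $z^0=(1,0)$ and $\lambda^0=0$.

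For $\alpha=0$, the run follows the free run up to index $N$. It then stays at $z=0$, $\lambda=\bar\lambda$, and the proximal input for $\xi^{N+2}$ is strictly negative. By continuity, as $\alpha\downarrow0$ we have $\xi^{N+2}=0$, $\nu^{N+2}\to0$ and $\lambda^{N+2}\to\bar\lambda$.

From then on, and as long as $\hat\lambda^{k+1}\ge0$, the coordinate $\xi$ stays at zero and

$$\nu^{k+1}=\nu^k-\alpha(\lambda^k+\alpha\nu^k)/m_k,\qquad\lambda^{k+1}=\lambda^k+\alpha\nu^{k+1}.$$

Since $m_k\to1$, we have $\alpha\sum_{k\le2/\alpha}|1/m_k-1|\to0$. So this is a consistent Euler scheme, with step $\alpha$, for $\nu'=-\lambda$, $\lambda'=\nu$. On every interval $[0,s_1]$ with $s_1<\pi/2$, it converges uniformly to $(\lambda,\nu)=\bar\lambda(\cos s,-\sin s)$. In particular, $\hat\lambda^{k+1}$ stays positive there for small $\alpha$. Letting $s_1\to\pi/2$ gives $\liminf_{\alpha\downarrow0}\sup_k\|z^k\|\ge\bar\lambda$. ∎

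## C Convergence Analysis of Schedules and Anchoring

### Proof of Theorem 4(a)

Scale to $n=1$, $\beta=1$ and $\eta=2$. Put $T=\kappa^{1/3}$, so that $L=2T^3$. We may assume that $\omega\le T$.

*Step 1: the penalty is eventually at most of order $\omega$.* Lemma 2 and (3) give

$$\frac1{H_K}\le8C\Big(\frac{T^3}{(K+1)^2}+\frac\omega{K+1}\Big).\tag{16}$$

In particular, $H_K\to\infty$. By (C2), $H_K\le\sum_{k\le K}1/(2\beta_k)$. Dividing by $K+1$ and using (C3), we obtain $\lim_k\beta_k\le4C\omega$.

*Step 2: the multiplier winds up.* Put $\gamma=17C$ and $j=\lceil\gamma T\rceil-1$. By (16),

$$1/H_j\le8C(T/\gamma^2+1/\gamma)\le16T/17 .$$

Lemma 4(a) and (3), applied at $K=2j$, give

$$\min\{1/B_{2j},\ H_j\}\le\frac{18C}{2j+1}\le\frac{18}{17T}.$$

Since $17/16>18/17$, the minimum is not attained by $H_j$. Hence $B_{2j}\ge17T/18$. As $2j+1\le4\gamma T$, Lemma 3 yields

$$\bar\lambda\ge T/(16\gamma^2).$$

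*Step 3: the multiplier unwinds slowly.* Put

$$\sigma=\bar\lambda/3,\qquad\epsilon=\frac\sigma{5C\omega(K+1)},\qquad J=N+1 .$$

By Step 1, the hypotheses of Lemma 4(b) hold for all large $K$. By (C1), $\Gamma_{J,K}=o(\epsilon)$. So $F(x^{K+1})\ge(1-o(1))\sigma\epsilon$ on an instance with $D_x=1$ and $D_\lambda=0$.

Compare this with (3) and let $K\to\infty$. We get $\sigma^2/(5C\omega)\le2C\omega$, and therefore

$$\omega\ge\frac\sigma{\sqrt{10}\,C}\ge\frac T{48\sqrt{10}\cdot17^2\,C^3}.\qquad∎$$

### Proof of Theorem 4(b)

Let $T=\kappa^{1/3}$, and write $\beta_k=\beta(t_k)$ with $\beta(t)=\beta\min\{\max\{1,t/T\},T\}$. Put $P(t)=L+\eta t\beta(t)$ and $Q(t)=t/\beta(t)$. Explicitly:

| | $t\le T$ | $T\le t\le T^2$ | $t\ge T^2$ |
|---|:-:|:-:|:-:|
| $P(t)/(\beta\eta)$ | $T^3+t$ | $T^3+t^2/T$ | $T^3+Tt$ |
| $\beta Q(t)$ | $t$ | $T$ | $t/T$ |

Define

$$E_{k+1}=2t_k^2F(x^{k+1})+P(t_k)\|z^{k+1}\|^2+Q(t_k)\|\lambda^{k+1}\|^2 .$$

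Proposition 1 gives

$$E_{k+1}\le2t_{k-1}^2F(x^k)+P(t_k)\|z^k\|^2+Q(t_k)\|\lambda^k\|^2 .\tag{17}$$

Let $j$ be the last index with $t_j\le T$. Then $t_j\ge T/2$. For $K\le j$, the penalty has been constant so far. Hence (11) and Theorem 1 give

$$E_{K+1}\le LD_x^2+t_K\bar R^2\le65LD_x^2+2t_KD_\lambda^2/\beta .$$

Let $\psi$ be the continuous function with $\psi(T)=1$ that is proportional to $t$, to $P(t)$ and to $t$ on the three intervals, respectively. Then $1/\psi$, $P/\psi$ and $Q/\psi$ are nonincreasing. By (17), so is $E_{k+1}/\psi(t_k)$.

We have $\psi(t_j)\ge\frac12$, and $\psi(t)\le2\max\{1,t/T^2\}$ for $t\ge T$. So for $K>j$,

$$E_{K+1}\le4\max\{1,t_K/T^2\}\big(65LD_x^2+2TD_\lambda^2/\beta\big).\tag{18}$$

Since $L/T^2=T\beta\eta$, in both cases

$$E_{K+1}\le260LD_x^2+t_K\big(260\,T\beta\eta D_x^2+8D_\lambda^2/\beta\big).$$

Dividing by $2t_K^2$ proves (3) with $\omega=T$.

For feasibility, note that $Q(t)=(T/\beta)\max\{1,t/T^2\}$ for $t\ge T$. So (18) and Theorem 1 give $\sup_k\|\lambda^k\|=O(\sqrt\beta\,\bar R)$. Moreover,

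$$t_K^2Ax^{K+1}=\sum_{k\le K}Q(t_k)(\lambda^{k+1}-\lambda^k).$$

Since $Q$ is nondecreasing, summation by parts bounds the norm of this sum by $2Q(t_K)\sup_k\|\lambda^k\|$. Finally, $Q(t_K)\le t_K/\beta$. ∎

### Proof of Theorem 5

Put $E_k=S_k+t_{k-1}R_k^2$. Proposition 1 gives

$$E_{k+1}\le S_k+t_kV_\beta(\tilde z^k,\tilde\lambda^k).$$

Let $j$ be the last index with $t_{j-1}<\kappa_{\max}$, so that $t_j\ge\kappa_{\max}$.

For $k\le j$, the convexity of $V_\beta$ gives $E_{k+1}\le E_k+(t_k-t_{k-1})R_0^2$. Hence $E_{k+1}\le S_0+t_kR_0^2$.

For $k>j$, we have $E_{k+1}/t_k\le E_k/t_{k-1}$. Since $S_0\le\kappa_{\max}R_0^2$, it follows that for all $k\ge j$,

$$R_{k+1}^2\le E_{k+1}/t_k\le S_0/t_j+R_0^2\le2R_0^2 .$$

Thus $E_{K+1}\le S_0+2t_KR_0^2$ for every $K$. Dividing by $2t_K^2$ proves the first bound.

Next, we have

$$\beta t_kAz^{k+1}=t_k\lambda^{k+1}-t_{k-1}\lambda^k-(t_k-t_{k-1})w^k,$$

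where $w^k=\lambda^0$ for $k\le j$ and $w^k=\lambda^k$ for $k>j$. In both cases $\|w^k\|\le\sqrt{2\beta}\,R_0$. The bound on $E_{K+1}$ also gives $\|\lambda^{K+1}\|\le\sqrt\beta\,\big(\sqrt{S_0/t_K}+\sqrt2R_0\big)$. Summing as in (13),

$$\sqrt\beta\,\|Ax^{K+1}\|\le\frac{\sqrt{S_0}}{t_K^{3/2}}+\frac{2\sqrt2\,R_0}{t_K}.$$

The second bound follows from $t_K\ge(K+2)/2$. ∎
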